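# Minimax estimation of the variogram of a rough isotropic Gaussian field under adversarial outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

An isotropic Gaussian field is observed at $n$ evenly spread sites. An adversary who sees the field replaces a fraction $\varepsilon\le\varepsilon_0<1/2$ of the data. We assume that there is no nugget effect and that the spectral density is comparable, at high frequencies, to that of a power model of unknown index $\alpha$ in a compact subset of $(0,2)$. The lags considered span of the order of $\log n$ octaves, and stay a power of $n$ away from both the site spacing and the size of the region.

We construct a valid semivariogram estimator whose relative errors, summed over all these octaves, are $O(\varepsilon+n^{-c})$. The order $\varepsilon$ cannot be improved even at a single lag. If the semivariogram equals $\theta r^\alpha$ near zero up to a polynomially small relative error, and $\varepsilon\ge n^{-c}$, the minimax rates for $\log\theta$ and $\alpha$ are $\varepsilon/\log n$ and $\varepsilon/(\log n)^2$. Both parameters can therefore be estimated consistently under any fixed proportion of outliers below one half. The optimal estimator is a theoretical construction. For $\varepsilon\le1/20$, an explicit estimator made of three medians has integrated error $O(\varepsilon\log\log n+1/\log n)$.

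*MSC:* primary 62G35; secondary 62M30, 62C20

*Keywords:* Adversarial contamination; Breakdown; Coupling; Isotropy; Minimax rate; Variogram

## 1. Introduction

Consider a random process $Z$ on a region $D\subset\mathbb R^d$, whose increments have mean zero and satisfy
$$\operatorname{Var}[Z(x)-Z(y)]=2\gamma(\|x-y\|).$$
Such a process is intrinsic and isotropic, and $\gamma$ is its semivariogram. An estimator of $\gamma$ is called valid when it is itself a semivariogram, as kriging requires.

The estimator of Matheron (1963) averages squared differences of the data. García-Soidán et al. (2004) smooth these differences with a kernel, correct the result near the zero lag, and make it valid through the fit of Shapiro and Botha (1991). They obtain convergence rates when the region grows and the sites become denser. Small lags deserve this attention because they largely determine the kriging predictor and its error; see Stein (1999).

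As García-Soidán et al. recall, one outlier is enough to ruin even the estimator of Cressie and Hawkins (1980). Dowd (1984) and Genton (1998a) apply a resistant measure of scale to the differences at each lag. Since one bad site spoils several differences, Genton (1998b) introduced the spatial breakdown point, which was studied further by Lark (2008). Gierse and Fried (2024) treat blocks of outliers, and Achard and Coeurjolly (2010) compare robust estimators of the index of fractional Brownian motion. These works analyze particular procedures. We know of no earlier result on the smallest error that any procedure can achieve.

For independent Gaussian data the answer is classical. A fraction $\varepsilon$ of outliers causes an error of order $\varepsilon$ in location or scale, however large the sample; see Huber (1964) and Chen et al. (2018). This suggests a relative error of order $\varepsilon$ at every lag of the semivariogram, which would rule out consistent estimation of its behavior at zero.

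We prove that this is correct for any one lag and false for the curve as a whole. For nondifferentiable Gaussian fields without nugget, under the conditions of Section 2, the errors at all the octaves can be made to *add up* to order $\varepsilon$. The reason is that an outlier has a spatial scale. A patch of false values is harmless at much larger lags, because continuity allows it to be filled in. It is also harmless at much smaller lags, because it is outvoted by the rest of the region. The adversary must therefore divide his budget among the scales.

The sharp form of this statement is a lower bound for the $\bar d$-distance of Ornstein (1974) between two Gaussian fields, that is, for the proportion of sites at which they must differ under any coupling. Its proof combines a porosity argument, of the kind used in geometric measure theory (Koskela and Rohde, 1997), with an induction on the number of scales. The passage to an estimator follows the minimum distance principle of Donoho and Liu (1988).

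Section 2 lists the hypotheses. Section 3 gives the minimax theorems; the zero lag is treated in Section 3.1, the explicit estimator in Section 3.2 and the coupling inequality in Section 3.3. Section 4 discusses the classical estimators and the scope of the results. The proofs are in Section 5.

## 2. Notation and technical details

Fix $d\ge1$, $a\in(0,1/2]$, $b\in(0,1)$, $K\ge2$ and $\varepsilon_0<1/2$. The letters $C$ and $c$ denote positive constants that depend only on these quantities, unless stated otherwise. The sample size $n$ is assumed to exceed such a constant.

The region is $D=[0,\lambda]^d$, where $\lambda\ge1$ may depend on $n$. A radial function $f\geq 0$ is the spectral density of $\gamma$ if
$$\gamma(\|x\|)=\int(1-\cos\omega\cdot x)f(\omega)\,d\omega .$$
Write $f_\alpha(\omega)=c_{d,\alpha}\|\omega\|^{-d-\alpha}$ for the spectral density of $r^\alpha$.

**(S1)** $Z$ is Gaussian, and its semivariogram has a spectral density $f$. For some unknown $\alpha\in[a,2-a]$ and $\theta\in[1/n,n]$,
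$$f\le K\theta f_\alpha\ \text{ everywhere},\qquad f\ge K^{-1}\theta f_\alpha\ \text{ on }\{\|\omega\|\ge1\}.$$

Denote this class of semivariograms by $\mathcal G$, and take a continuous version of $Z$. No smoothness is required of $f$. For suitable $a$ and $K$, the class contains any given power or exponential model, and any given Matérn model of smoothness less than one.

**(S2)** The sites $s_1,\dots,s_n\in D$ are at mutual distances at least $\lambda n^{-3}$. The region has a partition into Borel sets $V_1,\dots,V_n$ of equal volume, such that every point of $V_i$ is within distance $h$ of $s_i$.

A regular grid satisfies S2 with $h$ of order $\lambda n^{-1/d}$. For $d\ge2$, independent uniform sites satisfy it with $h=\lambda n^{-1/d}\log n$ and probability tending to one (García Trillos and Slepčev, 2015). Random sites are taken independent of $Z$, and we condition on them.

**(S3)** The interval of lags $I=[r_-,r_+]$ satisfies
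$$n^bh\le r_-,\qquad n^br_-\le r_+\le\min\{r_0,\lambda n^{-b}\}.$$

Here $r_0=c_0/4$, where $c_0=c_0(d,a)\le1$ is the constant in Lemma 5.1. With $b$ small, S3 can be met on a fixed region, and also in the regime $\lambda^d\asymp n^{4/5}$ of García-Soidán et al. (2004). Since $h\ge c\lambda n^{-1/d}$, it implies $r_-\ge c/n$, $\lambda\le Cn$ and $\log(r_+/r_-)\asymp\log n$.

**(S4)** The data $X_1,\dots,X_n$ satisfy $X_i=Z(s_i)$ for all but at most $\varepsilon n$ indices, where $\varepsilon\le\varepsilon_0$.

The positions and the values of the outliers are arbitrary. They may depend on the whole field and on additional randomness.

We use two losses:
$$\mathcal L(\gamma',\gamma)=\sup_{r>0}\sum_{j\in\mathbb Z:\,2^jr\in I}\left|\log\frac{\gamma'(2^jr)}{\gamma(2^jr)}\right|,\qquad
\mathcal L_1(\gamma',\gamma)=\int_I\left|\log\frac{\gamma'(r)}{\gamma(r)}\right|\frac{dr}r .$$
Neither is divided by the number of octaves. The first dominates the second, and also dominates the largest error on $I$.

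A *contrast* is a finitely supported signed measure $\mu$ of total mass zero. We write $\langle\mu,z\rangle=\int z\,d\mu$, so that $\operatorname{Var}\langle\mu,Z\rangle=\int|\hat\mu|^2f$, and
$$\|\mu\|_\alpha^2=\int|\hat\mu|^2f_\alpha=-\iint\|x-y\|^\alpha\,d\mu(x)\,d\mu(y).$$
Finally, $e_1$ is the first coordinate vector.

## 3. Main results

**Theorem 3.1.** *Assume conditions S1–S4. There is an estimator $\hat\gamma$ with values in $\mathcal G$, not depending on $\varepsilon$, such that*
$$P\{\mathcal L(\hat\gamma,\gamma)\le C(\varepsilon+n^{-c})\}\ge1-n^{-c}$$
*for every $\gamma\in\mathcal G$ and every contamination.*

**Theorem 3.2.** *Assume conditions S2 and S3, and let $0<\varepsilon\le\varepsilon_0$. Every positive estimator $\check\gamma$ satisfies*
$$\sup P\{\mathcal L_1(\check\gamma,\gamma)\ge c\varepsilon\}\ge\tfrac25,\qquad
\sup P\left\{\left|\log\frac{\check\gamma(r)}{\gamma(r)}\right|\ge c\varepsilon\right\}\ge\tfrac25\quad\text{for each }r\in I,$$
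*where the suprema run over the fields and contaminations allowed by S1 and S4.*

These results are proved in Sections 5.3 and 5.4.

**Remark 3.3.** For $n^{-c}\le\varepsilon\le\varepsilon_0$, the minimax error thus has the same order $\varepsilon$ for one lag and for the sum over all octaves. In particular, the error of $\hat\gamma$ is $O(\varepsilon/\log n)$ on 99% of $I$, measured on the logarithmic scale. The adversary can choose where the exceptional lags lie.

### 3.1. Estimation near the endpoint

Let $\mathcal G_0$ consist of those $\gamma\in\mathcal G$ for which the parameters in S1 also satisfy
$$\left|\log\frac{\gamma(r)}{\theta r^\alpha}\right|\le Kr^a,\qquad 0<r\le1 .$$
The models named after S1 have this property for suitable $a$ and $K$. Define $(\hat\theta,\hat\alpha)$ by minimizing the distance $\mathcal L_1$ between $\hat\gamma$ and the function $r\mapsto\theta r^\alpha$, over $\theta>0$ and $\alpha\in\mathbb R$.

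**Theorem 3.4.** *Assume conditions S1–S4, with $\gamma\in\mathcal G_0$ and $r_+\le n^{-b}$. With probability at least $1-n^{-c}$,*
$$\left|\log\frac{\hat\theta}\theta\right|\le C\,\frac{\varepsilon+n^{-c}}{\log n},\qquad|\hat\alpha-\alpha|\le C\,\frac{\varepsilon+n^{-c}}{(\log n)^2}.$$
*Conversely, every estimator of $\log\theta$ has error at least $c\varepsilon/\log n$ with worst-case probability at least $2/5$. The same holds for $\alpha$ with $c\varepsilon/(\log n)^2$. Both lower bounds hold within the exact power family $\gamma(r)=\theta r^\alpha$.*

See Section 5.5 for the proof.

### 3.2. An explicit estimator

Extend the data to $D$ by $X(x)=X_i$ for $x\in V_i$, and put $\Lambda=\lceil(\log n)^{10/a}\rceil$. Consider a lag $r\in I$ of the form $r_-2^{k/\Lambda}$, with $k$ an integer. Let $\ell\in(r/(2\Lambda),r/\Lambda]$ and $R\in[\Lambda r,2\Lambda r)$ be side lengths of dyadic subcubes of $D$. The estimator has three steps.

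1. Let $M(x)$ be a median of $X$ over the dyadic cube of side $\ell$ that contains $x$.
2. For each dyadic cube $B$ of side $R$, let $T_B$ be a median of $(M(x+re_1)-M(x))^2$ over those $x$ with $x,\,x+re_1\in B$.
3. Let $\tilde\gamma(r)$ be a median of the $T_B$, divided by twice the median of the $\chi^2_1$ distribution.

Other lags are rounded down to one of this form. Steps 1 and 3 use familiar devices: local medians, as in Brown et al. (2008), and the median of block estimates. Here both block sizes are tied to the lag.

**Theorem 3.5.** *Assume conditions S1–S4, with $\varepsilon\le1/20$. With probability at least $1-1/n$,*
$$\mathcal L_1(\tilde\gamma,\gamma)\le C\left(\varepsilon\log\log n+\frac1{\log n}\right).$$

This is proved in Section 5.6. A valid estimator with the same bound is obtained by taking a member of $\mathcal G$ that is nearest to $\tilde\gamma$ in $\mathcal L_1$, to within $1/n$.

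### 3.3. A coupling inequality

Let $G_L=\{0,\dots,2^L-1\}^d$, with $L\geq1$. A *model* $g$ on $G_L$ is a centered Gaussian law on $\mathbb R^{G_L}$ modulo constants, with $\operatorname{Var}[Y_x-Y_y]=2g(x-y)$. We write $g\in\mathcal C_L(\alpha,K)$ if every contrast $\mu$ on $G_L$ has variance between $K^{-1}\|\mu\|_\alpha^2$ and $K\|\mu\|_\alpha^2$. Define
$$H(y,y')=\min_{t\in\mathbb R}2^{-Ld}\,\#\{x:y_x-y'_x\ne t\},\qquad \bar d(g,g')=\min E\,H(Y,Y'),$$
where the last minimum is over all couplings of the two models. Put
$$\Delta(g,g')=\sum_{j=0}^{L-1}2^{-j\alpha}\,|g(2^je_1)-g'(2^je_1)| .$$

**Theorem 3.6.** *For every $T\ge1$ there is $\kappa=\kappa(d,a,K,T)>0$ such that*
$$1-\bar d(g,g')\le\exp\big(-\min\{\kappa\Delta(g,g'),T\}\big)$$
*for all $L\ge1$, $\alpha\in[a,2-a]$ and $g,g'\in\mathcal C_L(\alpha,K)$.*

The essential point is that $\kappa$ does not depend on $L$, so discrepancies at different scales accumulate. The proof is in Section 5.2.

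## 4. Comparisons and scope

*Classical estimators.* Suppose that the adversary doubles the field in a subcube of relative volume $\varepsilon$. Apart from the few pairs that cross its boundary, the standardized differences at every lag in $I$ follow the mixture $(1-\varepsilon)N(0,1)+\varepsilon N(0,4)$. The scale functionals behind the estimators of Matheron, Cressie and Hawkins, Dowd, and Genton all increase by a factor of at least $1+c\varepsilon$ at this mixture. At the population level, these estimators therefore have a summed error of order at least $\varepsilon\log n$, and a bias in $\theta$ that does not vanish. Theorems 3.1 and 3.4 gain a factor $\log n$ in both respects.

*The bound one half.* If $\varepsilon=1/2$ and $n$ is even, take half of the data from one field and half from another. The result is an admissible contamination of both. Hence the restriction $\varepsilon_0<1/2$ is necessary.

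*The nugget effect.* Suppose that independent $N(0,\tau^2)$ errors are added at the sites. Let $Y$ be an independent stationary Gaussian field, rougher than $Z$, with standard deviation much smaller than $\varepsilon\tau$. Given $Y$, noisy observations of $Z$ and $Z+Y$ can be coupled to differ at $s_i$ with probability at most $|Y(s_i)|/\tau$. With probability close to one, the adversary can then turn one sample into the other. Consistent estimation of $\alpha$ at fixed $\varepsilon$ thus depends on the absence of a nugget.

Our results do not cover differentiable or non-Gaussian fields. They do not identify the best constants, or the exact rates when $\varepsilon<n^{-c}$. The estimator of Theorem 3.1 requires an exhaustive search, and we do not know whether a fast algorithm attains its rate.

## 5. Proofs

### 5.1. Auxiliary results

**Lemma 5.1.** *Let $\alpha\in[a,2-a]$ and let $\mu$ be a contrast.*

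*(a) If $\mu$ is supported in $[0,2]^d$ and $\varphi$ is smooth on $[-1,3]^d$, then*
$$|\langle\mu,\varphi\rangle|\le C\|\mu\|_\alpha\max_{1\le|\nu|\le d+2}\ \sup_{[-1,3]^d}|\partial^\nu\varphi| .$$

*(b) There is $c_0=c_0(d,a)\in(0,1]$ such that, if $\mu$ is supported in a cube of side $v$,*
$$\int_{\|\omega\|\le c_0/v}|\hat\mu|^2f_\alpha\le\tfrac12\|\mu\|_\alpha^2 .$$

*(c) If $\mu$ is supported in $\mathbb Z^d$, then $\|\mu\|_\alpha^2\ge c\sum_x\mu_x^2$. The integral of $|\hat\mu|^2f_\alpha$ outside $[-\pi,\pi]^d$ is at most $C\sum_x\mu_x^2$.*

*Proof.* Let $\varphi_0$ be the product of $\varphi-\varphi(0)$ and a fixed smooth cutoff that equals one on $[0,2]^d$ and is supported in $(-1,3)^d$. Then $\langle\mu,\varphi\rangle=\langle\mu,\varphi_0\rangle$. By Fourier inversion and the Cauchy–Schwarz inequality, its modulus is at most
$$C\|\mu\|_\alpha\Big(\int|\hat\varphi_0|^2\|\omega\|^{d+\alpha}d\omega\Big)^{1/2}.$$
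This gives (a).

For (b), rescale to $v=1$. Part (a) gives $|\hat\mu(\omega)|\le C\|\omega\|\|\mu\|_\alpha$ for $\|\omega\|\le1$, so the integral is at most $Cc_0^{2-\alpha}\|\mu\|_\alpha^2$. Part (c) follows from the periodicity of $\hat\mu$ and Parseval's identity. ∎

Under S1, part (b) shows that every contrast in a cube of side at most $c_0$ satisfies
$$(2K)^{-1}\theta\|\mu\|_\alpha^2\le\operatorname{Var}\langle\mu,Z\rangle\le K\theta\|\mu\|_\alpha^2 .\tag{1}$$
The upper bound holds for all contrasts. By (1) and the triangle inequality for $\gamma^{1/2}$,
$$|\log\gamma(r')-\log\gamma(r)|\le C(r'/r-1)^{a/2},\qquad r\le r'\le\min\{2r,r_0\}.\tag{2}$$

We shall use Theorem 1 of Chen et al. (2015). It states that, if centered jointly Gaussian vectors $Y_k$ have a joint covariance matrix bounded above by $p$ times its block diagonal, then
$$E\prod_k\phi_k(Y_k)\le\prod_k\big(E\phi_k(Y_k)^p\big)^{1/p}\tag{3}$$
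for all nonnegative measurable $\phi_k$.

**Lemma 5.2.** *Let $Q_k=v(k+[0,2]^d)$, for $k\in\{0,\dots,q-1\}^d$. Let $Y$ be a continuous Gaussian process with centered increments on a subset of $\mathbb R^d$. Suppose that $\operatorname{Var}\langle\mu,Y\rangle\le K'\|\mu\|_\alpha^2$ for all contrasts, and that $\operatorname{Var}\langle\mu,Y\rangle\ge\|\mu\|_\alpha^2/K'$ for contrasts within one $Q_k$. If $F_k\in[0,1]$ is a function of the increments in $Q_k$, then*
$$P\Big\{\Big|q^{-d}\sum_k(F_k-EF_k)\Big|>t\Big\}\le2\exp(-cq^at^2),\qquad c=c(d,a,K').$$

*Proof.* Rescale to $v=1$, and let $\mu_k$ be a contrast in $Q_k$. Then
$$\Big|\iint\|x-y\|^\alpha\,d\mu_k(x)\,d\mu_l(y)\Big|\le C(1+\|k-l\|)^{\alpha-2}\|\mu_k\|_\alpha\|\mu_l\|_\alpha .$$
For distant cubes this follows from Lemma 5.1(a), applied in each variable. For nearby cubes it is the Cauchy–Schwarz inequality.

Since $\sum_l(1+\|k-l\|)^{\alpha-2}\le Cq^{d-a}$, we obtain
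$$\operatorname{Var}\sum_k\langle\mu_k,Y\rangle\le p\sum_k\operatorname{Var}\langle\mu_k,Y\rangle,\qquad p=CK'^2q^{d-a}.$$
If each $F_k$ depends on finitely many increments, (3) and Hoeffding's lemma give
$$E\exp\Big(s\sum_k(F_k-EF_k)\Big)\le\exp(q^dps^2/8).$$
Martingale approximation extends this bound to general $F_k$. Chernoff's inequality completes the proof. ∎

On $\mathbb R^{G_L}$ modulo constants, $H$ is a lower semicontinuous metric bounded by one. An optimal coupling therefore exists, and Kantorovich–Rubinstein duality (Villani, 2003, Theorem 1.14) gives
$$\bar d(g,g')=\sup_\Phi\,(E_g\Phi-E_{g'}\Phi).\tag{4}$$
The supremum is over measurable $\Phi$ with values in $[0,1]$ that are 1-Lipschitz for $H$.

For such a $\Phi$, put $\Psi(y)=E\Phi(y+\tau\xi)$, where $\xi$ has independent standard normal coordinates. Coupling $N(y_x,\tau^2)$ and $N(y'_x,\tau^2)$ maximally at each site gives
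$$|\Psi(y)-\Psi(y')|\le2^{-Ld}\sum_x\min\{1,|y_x-y'_x|/\tau\}.\tag{5}$$
Also $E_g\Psi=E_{g+\tau^2}\Phi$, where $g+\tau^2$ denotes the model $g$ with an added nugget $\tau^2$.

### 5.2. Proof of Theorem 3.6

In this section, "large $L$" means $L>L_0$, where $L_0$ depends on $d,a,K,T$. The constant $\kappa$ is chosen after $L_0$.

#### 5.2.1. A crude bound

Let $g,g'\in\mathcal C_L(\alpha,2K)$, and abbreviate $\bar d=\bar d(g,g')$ and $\Delta=\Delta(g,g')$. A nonzero value of $H$ is at least $2^{-Ld}$, so the total variation distance between the models is at most $2^{Ld}\bar d$. Comparing the laws of a single increment, whose two variances have bounded ratio, we find
$$|g(x)-g'(x)|\le C\|x\|^\alpha2^{Ld}\bar d,\qquad\Delta\le CL2^{Ld}\bar d .\tag{6}$$

#### 5.2.2. Splitting the scales

Let $L$ be large, $W=\lfloor L^{1/2}\rfloor$ and $m=\lceil L^{1/4}\rceil$. Divide $\mathbb Z$ periodically into runs of $W$ indices separated by gaps of $2m$ indices, and intersect the runs with $\{0,\dots,L-1\}$. By averaging over the offset, we can arrange that the resulting runs carry at least a fraction $W/(W+2m)$ of the sum $\Delta$.

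For a run $J=\{i,\dots,i+w-1\}$, where $1\le w\le W$, define a model on $G_w$ by
$$g_J=2^{-i\alpha}g(2^i\,\cdot)+L^{-2}.$$
Define $g'_J$ in the same way, and put $d_J=\bar d(g_J,g'_J)$. We claim that
$$(1+L^{-1})\,\bar d+e^{-L^2}\ge1-\prod_J(1-d_J).\tag{7}$$

Take an optimal coupling $(Y,Y')$. Choose the additive constants so that the proportion of sites with $Y_x\ne Y'_x$ equals $H=H(Y,Y')$. At least one site then has $Y_x=Y'_x$.

Call a dyadic subcube of $G_L$ *alive* if it contains such a site, and *dead* otherwise. Let $S_k$ be the proportion of alive cubes among those of side $2^k$. Then
$$1-H=S_0\le S_1\le\dots\le S_L=1 .$$

Fix $J$, and put $k_-=\max\{i-m,0\}$ and $k_+=\min\{i+w+m,L\}$. Cubes of side $2^{k_-}$ will be called small, and cubes of side $2^{k_+}$ big. Choose $\Phi$ in (4) for the pair $(g_J,g'_J)$, with a difference of expectations $d_J^*\ge d_J-e^{-L^3}$. Let $\Psi$ be its smoothing with $\tau=1/L$.

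Each dyadic cube of side $2^{i+w}$ is a disjoint union of translates of $2^iG_w$. For a big cube $B$, let $F_B$ be the average of
$$\Psi(2^{-i\alpha/2}Y)-\Psi(2^{-i\alpha/2}Y')$$
over all these translates in $B$, with the fields restricted to the translate. The increments are stationary, so $EF_B=d_J^*$.

With probability at least $1-e^{-L^3}$, both of the following hold.

(i) The oscillations of $Y$ and $Y'$ on every small cube are at most $\frac12L^{-3}2^{i\alpha/2}$.

(ii) If $k_+<L$, then $|F_B-d_J^*|\le L^{-2}$ for every big cube $B$.

Indeed, (i) is trivial if $k_-=0$. Otherwise the increments concerned have variance at most $C2^{(i-m)\alpha}$, so (i) fails with probability at most $C2^{2Ld}\exp(-c2^{ma}L^{-6})$. For (ii), apply Lemma 5.2 with $q=2^m$ to each field separately. The failure probability is at most $C2^{Ld}\exp(-c2^{ma}L^{-4})$. These bounds use only the marginal laws.

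Assume (i) and (ii), and write $|B|$ for the relative size of $B$. In an alive small cube, $2^{-i\alpha/2}|Y_x-Y'_x|\le L^{-3}$ at every site. The corresponding minimum in (5) is at most $L^{-2}$, and it is zero where the fields agree. Every alive small cube lies in an alive big cube. Hence
$$\sum_{B\text{ alive}}|B|F_B\le S_{k_+}-S_{k_-}+L^{-2}H .$$
The dead big cubes have total size at most $H$, and there are none if $k_+=L$. By (ii),
$$\sum_{B\text{ alive}}|B|F_B\ge d_J^*S_{k_+}+\sum_{\text{all }B}|B|(F_B-d_J^*)-L^{-2}H .$$
The sum over all $B$ has mean zero, and every term in these two inequalities is bounded. Taking expectations gives
$$ES_{k_-}\le(1-d_J)\,ES_{k_+}+2L^{-2}\bar d+Ce^{-L^3}.$$

The level $k_+$ of one run is the level $k_-$ of the next, and there are at most $L/2$ runs. Iterating the last inequality, and using $ES_0=1-\bar d$, proves (7).

#### 5.2.3. The induction

We prove by strong induction on $L$ that
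$$-\log(1-\bar d)\ge(1+L^{-1/4})\min\{\kappa\Delta,T\}\quad\text{for }g,g'\in\mathcal C_L\big(\alpha,K(1+1/L)\big).\tag{8}$$
This implies the theorem. For $L\le L_0$, (8) follows from (6) if $\kappa$ is small enough.

Let $L$ be large. First take $g,g'$ in the slightly wider class $\mathcal C_L(\alpha,K(1+2/L))$. By Lemma 5.1(c), the nugget $L^{-2}$ adds at most $CL^{-2}\|\mu\|_\alpha^2$ to the variance of a contrast. Since $w\le L^{1/2}$, both $g_J$ and $g'_J$ belong to $\mathcal C_w(\alpha,K(1+1/w))$. Moreover, $\Delta(g_J,g'_J)$ is exactly the part of $\Delta$ indexed by $J$.

Put $x=\min\{\kappa\Delta,T\}$. The induction hypothesis gives
$$-\sum_J\log(1-d_J)\ge(1+L^{-1/8})\frac W{W+2m}\,x\ge(1+L^{-1/6})x .$$
By (7),
$$(1+L^{-1})\,\bar d+e^{-L^2}\ge1-e^{-(1+L^{-1/6})x}.\tag{9}$$
We also have, for $0\le x\le T$ and large $L$,
$$1-e^{-(1+L^{-1/6})x}\ge(1+3/L)\big(1-e^{-(1+L^{-1/5})x}\big).\tag{10}$$
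To see this, note that the two exponentials differ by at least $(L^{-1/6}-L^{-1/5})xe^{-2T}$, while the last bracket is at most $2x$.

Now let $g,g'$ be as in (8), and put $\zeta=e^{-L^2/2}$. If $\bar d\ge\zeta$, the left side of (9) is at most $(1+3/L)\bar d$, and (10) gives (8). If $\bar d=0$, then $\Delta=0$.

It remains to treat $0<\bar d<\zeta$. Here the additive error in (9) may be too large, so we first magnify the difference between the models. Put $t=\zeta/\bar d>1$ and $g_s=g+s(g'-g)$ for $0\le s\le t$. By (6),
$$\sup|g_s-g|\le2^{CL}\zeta .$$
Lemma 5.1(c) then shows that each $g_s$ defines a model in $\mathcal C_L(\alpha,K(1+2/L))$. It also shows that its covariance matrix $\Sigma_s$, on the space of contrasts, has eigenvalues at least $c$.

Let $p_s$ be the density of this model. Differentiating the Gaussian density twice gives
$$\|\partial_s^2p_s\|_{L^1}\le C\big\|\Sigma_s^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_s^{-1/2}\big\|_F^2\le2^{CL}\bar d^{\,2},$$
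where $\|\cdot\|_F$ is the Frobenius norm. By Taylor's formula,
$$\|p_t-p_0-t(p_1-p_0)\|_{L^1}\le2^{CL}\zeta^2 .$$
Duality (4) now yields $\bar d(g,g_t)\le\zeta+2^{CL}\zeta^2$, while $\Delta(g,g_t)=t\Delta$.

Apply (9) to the pair $(g,g_t)$. Its left side is at most $(1+3/L)\zeta$, so (10) gives
$$-\log(1-\zeta)\ge(1+L^{-1/5})\min\{\kappa t\Delta,T\}.$$
The left side is less than $1\le T$, so the minimum equals $\kappa t\Delta$. Therefore
$$t\bar d=\zeta\ge(1-\zeta)(1+L^{-1/5})\kappa t\Delta\ge(1+L^{-1/4})\kappa t\Delta .$$
Dividing by $t$ proves (8). ∎

### 5.3. Proof of Theorem 3.1

#### 5.3.1. Construction of the estimator

Put $\eta=n^{-ab/8}$ and $W=\lfloor c_1\log_2n\rfloor$, where $c_1\le ab/(2d)$ is a small constant. Let $\mathcal U$ be the set of spacings $u=r_-2^{k/n}$, with $k\ge0$ an integer and $2^{W-1}u\le r_+$. It has $O(n\log n)$ elements. For $u\in\mathcal U$, a semivariogram $\gamma$ induces the model $\gamma(u\|\cdot\|)$ on $G_W$.

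This model involves at most $2^{Wd}$ nonzero lags. By (1), the logarithms of its values are bounded by $C\log n$ in absolute value. Hence there is a finite set $\mathcal G_u\subset\mathcal G$, with
$$\log\#\mathcal G_u\le C2^{Wd}\log n,$$
in which every $\gamma\in\mathcal G$ has a representative $\gamma_u$ satisfying $|\log(\gamma_u/\gamma)|\le1/n$ at these lags. By Lemma 5.1(c) and Pinsker's inequality, the two induced models are within $2^{CW}/n\le n^{-1/2}$ in total variation, provided that $c_1$ is small.

We attach one test to each $u$ and each ordered pair $\gamma_1,\gamma_2\in\mathcal G_u$, with induced models $g_1,g_2$. Put
$$\tau^2=\eta^4\max\{\gamma_1(u),\gamma_2(u)\}.$$
Choose $\Phi$ that attains $\bar d(g_1+\tau^2,g_2+\tau^2)$ in (4) to within $1/n$, and let $\Psi$ be its smoothing.

Set $v=2^Wu\le2r_+$ and $q=\lfloor\lambda/v\rfloor\ge n^b/4$. For a continuous function $z$ on $D$, let $A_\Psi(z)$ be the average of
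$$\Psi\big((z(x+uk))_{k\in G_W}\big)\quad\text{over}\quad x\in v\{0,\dots,q-1\}^d+[0,u)^d .$$
Let $\mathcal T(\gamma)$ be the set of continuous $z$ such that, for every $u\in\mathcal U$ and every test $\Psi$ attached to $u$,
$$|A_\Psi(z)-E_{\gamma_u}\Psi|\le\eta,\qquad\lambda^{-d}\sum_i\int_{V_i}|z(x)-z(s_i)|\,dx\le\eta^3\gamma_u(u)^{1/2}.\tag{11}$$

Among all pairs $(\gamma',z)$ with $\gamma'\in\mathcal G$ and $z\in\mathcal T(\gamma')$, minimize $\#\{i:z(s_i)\ne X_i\}$. The estimator $\hat\gamma$ is the first component of a minimizing pair. There are only finitely many distinct sets $\mathcal T(\gamma')$, and they are closed. Fixing one $\gamma'$ for each set, and an order for breaking ties, makes $\hat\gamma$ universally measurable.

#### 5.3.2. The uncontaminated field satisfies (11)

Apply Lemma 5.2 to $Z/\theta^{1/2}$. Its hypotheses hold by (1), since $2v\le c_0$. For each test, the first inequality in (11) fails with probability at most $2\exp(-cn^{3ab/4})$. The logarithm of the number of tests is at most $Cn^{ab/2}\log n$, so a union bound applies.

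For $z=Z$, the left side of the second inequality does not depend on $u$. Its expectation is at most
$$C(\theta h^\alpha)^{1/2}\le C\eta^4\min_u\gamma_u(u)^{1/2}.$$
By Markov's inequality, $Z\in\mathcal T(\gamma)$ with probability at least $1-C\eta$.

On this event, the minimum that defines $\hat\gamma$ is at most $\varepsilon n$. Thus some $z\in\mathcal T(\hat\gamma)$ agrees with $Z$ at all but $2\varepsilon n$ sites. The rest of the proof is deterministic.

#### 5.3.3. Comparison of the two semivariograms

Fix $u$, and use the test attached to $(\gamma_u,\hat\gamma_u)$. Let $g,g'$ be the two induced models with the nugget $\tau^2$ added. The points $x+uk$ in the definition of $A_\Psi$ cover $[0,qv)^d$ uniformly. By (5) and (11),
$$\bar d(g,g')-n^{-1}-2\eta\le A_\Psi(Z)-A_\Psi(z)\le\Big(\frac\lambda{qv}\Big)^d(2\varepsilon+2\eta).$$
With $\beta=1/2-\varepsilon_0$, it follows that
$$\bar d(g,g')\le2\varepsilon+C\eta\le1-\beta .\tag{12}$$

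To apply Theorem 3.6, we must place both models in one class. Let $(\theta_1,\alpha_1)$ and $(\theta_2,\alpha_2)$ be the parameters in S1 of $\gamma_u$ and $\hat\gamma_u$. We show that
$$\theta_1r^{\alpha_1}\asymp\theta_2r^{\alpha_2},\qquad u\le r\le2^Wu .\tag{13}$$

Fix an integer $w$ with $2^{-wd}\le\beta/2$. Let $r=2^ju$, where $0\le j\le W-w$, and suppose by symmetry that $\theta_2r^{\alpha_2}=M\theta_1r^{\alpha_1}$ with $M\ge1$. Partition $G_W$ into translates of $2^jG_w$. By (1), for each increment within a translate, the ratio of its variance under $g$ to its variance under $g'$ is at most $C(M^{-1}+\eta^4)$.

Two centered normal variables with variances $\sigma_1^2$ and $\sigma_2^2$ coincide, under any coupling, with probability at most
$$\inf_{t>0}\big(\sigma_1^2/t^2+t/\sigma_2\big)\le2(\sigma_1^2/\sigma_2^2)^{1/3}.$$
If no increment in a translate coincides, the two fields agree at no more than one of its sites, whatever the additive constant. Hence
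$$\beta\le1-\bar d(g,g')\le\beta/2+C(M^{-1}+\eta^4)^{1/3}.$$
This bounds $M$. Since $w$ is fixed and both functions are powers, (13) follows.

Now let $\mu$ be a contrast on $G_W$. By (13), the weights $\theta_1u^{\alpha_1}f_{\alpha_1}$ and $\theta_2u^{\alpha_2}f_{\alpha_2}$ are comparable on
$$\{\omega\in[-\pi,\pi]^d:\|\omega\|\ge c_02^{-W}\}.$$
Lower frequencies are controlled by Lemma 5.1(b), and higher ones by Lemma 5.1(c). Thus
$$\theta_1u^{\alpha_1}\|\mu\|_{\alpha_1}^2\asymp\theta_2u^{\alpha_2}\|\mu\|_{\alpha_2}^2 .$$
Also $\tau^2\le C\theta_1u^{\alpha_1}$. After division by $\theta_1u^{\alpha_1}$, both $g$ and $g'$ therefore lie in $\mathcal C_W(\alpha_1,K')$, for a constant $K'$.

Apply Theorem 3.6 to these normalized models, with $T=1+\log(1/\beta)$. By (12),
$$\kappa\Delta\le-\log(1-\bar d)\le\bar d/\beta .$$
The common nugget cancels in $\Delta$, and the two semivariograms have bounded ratio at the lags involved. Passing from the representatives to $\gamma$ and $\hat\gamma$ costs at most $2W/n$. Consequently,
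$$\sum_{j=0}^{W-1}\left|\log\frac{\hat\gamma(2^ju)}{\gamma(2^ju)}\right|\le C(\varepsilon+\eta),\qquad u\in\mathcal U .$$

Every dyadic progression in $I$ with terms of the form $r_-2^{k/n}$ is covered by a bounded number of these runs. Any other progression can be rounded down to one of this form. By (2), rounding changes the sum by at most $Cn^{-a/2}\log n$. ∎

### 5.4. Proof of Theorem 3.2

We first record a Gaussian bound. Let $U$ and $Y$ be independent centered Gaussian vectors. Then
$$d_{TV}(U,U+Y)\le E\sup_\mu\frac{\langle\mu,Y\rangle^2}{\operatorname{Var}\langle\mu,U\rangle}.\tag{14}$$
When the right side is finite, it equals the sum of the eigenvalues $t_i$ of $\operatorname{Cov}Y$ relative to $\operatorname{Cov}U$. The Kullback–Leibler divergence is $\frac12\sum(t_i-\log(1+t_i))\le\frac14\sum t_i^2$, and Pinsker's inequality gives (14).

We use a standard decomposition of a power into covariances of finite range; compare Hainzl and Seiringer (2002). Let $\varphi$ be smooth, radial and supported in the ball of radius $1/2$, with $\int\varphi^2=1$. Put $\rho(\|x\|)=(\varphi*\varphi)(x)$. By scaling,
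$$\int_0^\infty(1-\rho(r/v))v^{\alpha-1}\,dv=N_\alpha r^\alpha,$$
where $N_\alpha$ is positive and continuous in $\alpha\in(0,2)$. For a function $p\ge-1$, define
$$\gamma_p(r)=N_1^{-1}\int_0^\infty(1-\rho(r/v))(1+p(v))\,dv .$$
In particular, $\gamma_0(r)=r$. Put $J=\lceil3\log_2n\rceil$ and $\ell_j=\lambda2^{-j}$.

**Lemma 5.3.** *Let $p\ge0$ vanish on $(\lambda,\infty)$. Put $\delta_j=\sup_{(\ell_{j+1},\ell_j]}p$ for $0\le j<J$, and $\delta_J=\ell_J^{-1}\int_0^{\ell_J}p$. There are Gaussian fields $Z$ and $Z'$, with semivariograms $\gamma_0$ and $\gamma_p$, coupled so that*
$$P\{Z(s_i)\ne Z'(s_i)\}\le C\sum_{j=0}^J\delta_j,\qquad 1\le i\le n .$$

*Proof.* Fix $j<J$, write $\ell=\ell_j$, and let $Q=\ell(k+[0,1)^d)$ with $k\in\mathbb Z^d$. For a white noise $\mathcal W$, put
$$Y_Q(x)=\int_{\ell/2}^{\ell}\int_Qv^{-d/2}\varphi\Big(\frac{x-y}v\Big)\Big(\frac{p(v)}{N_1}\Big)^{1/2}\mathcal W(dy,dv).$$
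These fields are independent. Their sum accounts for the part of $\gamma_p-\gamma_0$ with $v>\ell_J$. By the separation in S2, the remaining part acts on the sites as independent variables $Y_i$ of variance $\delta_J\ell_J/N_1$.

We now find components of $Z$ in which these variables can be hidden. Let $\chi$ be a smooth, compactly supported function equal to one on $[-1,2]^d$. Let $S_Q$ be independent stationary Gaussian fields with spectral density $(1+\|\omega\|^2)^{-d-1}$, and put
$$U_Q(x)=c_2\,\ell^{1/2}\chi(x/\ell-k)\,S_Q(x/\ell).$$
Let $U_i$ be independent $N(0,\ell_J/(2N_1))$ variables, one at each site.

Bounded overlap gives the Sobolev norm inequality
$$\Big\|\sum_k\chi(\cdot-k)\phi_k\Big\|_{H^{d+1}}^2\le C\sum_k\|\phi_k\|_{H^{d+1}}^2 .$$
Its dual form, after rescaling, is
$$\sum_{Q\text{ of side }\ell}\operatorname{Var}\langle\mu,U_Q\rangle\le Cc_2^2\,\ell^{d+1}\int|\hat\mu(\omega)|^2(1+\ell^2\|\omega\|^2)^{-d-1}d\omega .$$
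For a contrast $\mu$, the sum over dyadic $\ell$ is at most $Cc_2^2\|\mu\|_1^2$. We choose $c_2$ so that this is at most $\frac12\|\mu\|_1^2$. For contrasts on the sites, the $U_i$ also contribute at most $\frac12\|\mu\|_1^2$, as is seen from the part $v\le\ell_J$ of $\gamma_0$.

There is therefore an independent Gaussian vector $Z_0$ such that, on the sites,
$$Z_0+\sum U\qquad\text{and}\qquad Z_0+\sum(U+Y)$$
have semivariograms $\gamma_0$ and $\gamma_p$. The sums run over all the components just defined.

The rescaled field $Y_Q(\ell(k+\cdot))$ is supported where $\chi=1$, and its expected squared $H^{d+1}$ norm is at most $C\delta_j\ell$. By Sobolev duality and (14), the restrictions of $U_Q$ and $U_Q+Y_Q$ to the sites are within $C\delta_j$ in total variation. Likewise, $U_i$ and $U_i+Y_i$ are within $C\delta_J$.

Couple each such pair maximally and independently, and use the same $Z_0$ in both sums. Each site lies in the supports of a bounded number of components for each $j$, which gives the stated bound. Finally, extend both vectors to $D$ by conditional simulation of their increments. ∎

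Suppose that $\sum_j\delta_j\le c\varepsilon$ with $c$ small. By Markov's inequality, the two vectors differ at no more than $\varepsilon n$ sites, with probability at least $0.9$. Under $\gamma_0$, let the adversary report $Z'$ on this event and $Z$ otherwise. The law of the data is then within $0.1$, in total variation, of an uncontaminated law under $\gamma_p$.

We use three choices of $p$, each with a small constant $c$.

(A) Let $p=c\varepsilon\mathbf 1_{[r/2,r]}$, for a given $r\in I$. Then $\gamma_p(r)/\gamma_0(r)=1+c\varepsilon/(2N_1)$, and the spectral density lies between $f_1$ and $2f_1$.

(B) Let $p\equiv\delta$, with $\delta=c\varepsilon/\log n$. Then $\gamma_p(r)=(1+\delta)r$.

(C) Let $p(v)=(\lambda/v)^\delta-1$, with $\delta=c\varepsilon/(\log n)^2$. Then $\gamma_p(r)=(N_{1-\delta}/N_1)\lambda^\delta r^{1-\delta}$.

All three semivariograms belong to $\mathcal G$. In each case, the truncation $p^*=p\mathbf 1_{(0,\lambda]}$ is nonnegative and has $\sum_j\delta_j\le Cc\varepsilon$.

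In cases (B) and (C), we must still remove the truncation. One of $\gamma_p$ and $\gamma_{p^*}$ is obtained from the other by adding an independent field $Y$ with semivariogram
$$N_1^{-1}\int_\lambda^\infty(1-\rho(r/v))\,|p(v)|\,dv,\qquad|p(v)|\le\delta(1+\log(v/\lambda)).$$
Each derivative of $Y(\lambda\,\cdot)$ of fixed positive order has variance at most $C\delta\lambda$. Apply Sobolev embedding and Lemma 5.1(a), with index $1$ in case (B) and $1-\delta$ in case (C). They bound the right side of (14), taken over contrasts, by $C\delta$.

The laws of the contrasts under $\gamma_p$ and $\gamma_{p^*}$ are thus within $0.1$ in total variation. The same holds for the full vectors, if we give the additive constant the same conditional law in both.

In every case, then, an admissible law under $\gamma_0$ and an admissible law under $\gamma_p$ are within $0.2$ in total variation. Under one of them, any estimator errs by at least half the distance between the two targets, with probability at least $0.4$. Case (A) gives the bound at a single lag. Case (B) gives the integrated bound, because
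$$\mathcal L_1(\gamma_p,\gamma_0)=\log(1+\delta)\log(r_+/r_-)\asymp\varepsilon .\qquad∎$$

### 5.5. Proof of Theorem 3.4

The lower bounds are given by cases (B) and (C) of Section 5.4.

For the upper bounds, the $\mathcal L_1$ distance between $\gamma$ and $\theta r^\alpha$ is at most $Kr_+^a/a\le Cn^{-ab}$. By Theorem 3.1 and the triangle inequality, with probability at least $1-n^{-c}$,
$$\int_{\log r_-}^{\log r_+}\big|\log(\hat\theta/\theta)+(\hat\alpha-\alpha)t\big|\,dt\le C(\varepsilon+n^{-c}).$$
An affine function with $L^1$ norm $A$ on an interval of length $l$ has slope $O(A/l^2)$, and its values on that interval are $O(A/l)$. Here $l\asymp\log n$, and the point $t=0$ is within $C\log n$ of the interval. Both bounds follow. ∎

### 5.6. Proof of Theorem 3.5

Put $\eta=(\log n)^{-2}$, and let $\xi$ be standard normal. With probability at least $1-1/n$, the following statements hold for every lag $r$ used in Section 3.2.

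(i) $|Z(x)-Z(y)|\le\eta\gamma(r)^{1/2}$ whenever $\|x-y\|\le\sqrt d\,\ell+h$.

(ii) In every dyadic cube $B$ of side $R$, the distribution function over $x$ of
$$|Z(x+re_1)-Z(x)|\big/(2\gamma(r))^{1/2}$$
is uniformly within $C\eta$ of that of $|\xi|$.

For (i), note that $h\le\ell$. The Gaussian maximal and concentration inequalities bound these increments by $C(\theta\ell^\alpha\log n)^{1/2}$, and $(\ell/r)^{\alpha/2}\le(\log n)^{-5}$.

For (ii), tile $B$ by cubes of side $r$, up to a proportion $O(1/\Lambda)$, and apply Lemma 5.2 with $q\asymp\Lambda$. At a fixed threshold, the failure probability is at most $2\exp(-c(\log n)^6)$. Take a union bound over the lags, the cubes and $\lceil1/\eta\rceil$ equally spaced quantiles of $|\xi|$. Monotonicity then gives (ii).

We next distribute the outliers among the scales. Let $E$ be the union of the sets $V_i$ with $X_i\ne Z(s_i)$. Let $E_t$ be the union of all dyadic cubes of side at least $t$ that are at least half covered by $E$, and let $y(t)$ be its relative volume. The function $y$ is nonincreasing. The maximal cubes in the union are disjoint, so $y(t)\le2\varepsilon\le0.1$.

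Fix $r$, and put $\varepsilon(r)=y(\ell)-y(R)$. A proportion $y(R)$ of the cubes $B$ lie in $E_R$, and the others are disjoint from it. For each of the latter, let $\varepsilon_B$ be the proportion of $B$ that lies in $E_\ell$. With $|B|$ the relative volume, $\sum|B|\varepsilon_B=\varepsilon(r)$. By Markov's inequality, at least 55% of all the cubes $B$ lie outside $E_R$ and satisfy
$$\varepsilon_B\le\frac{\varepsilon(r)}{0.45-y(R)}\le\min\{3\varepsilon(r),\,2/9\}.$$

Consider such a cube. If $x\notin E_\ell$, more than half of the cube of side $\ell$ containing $x$ carries true values. Hence $|M(x)-Z(x)|\le\eta\gamma(r)^{1/2}$ by (i). The proportion of pairs $(x,x+re_1)$ in $B$ with an endpoint in $E_\ell$ is at most $2\varepsilon_B/(1-1/\Lambda)\le0.45$.

By (ii), the number $(T_B/(2\gamma(r)))^{1/2}$ lies, up to an error $C\eta$, between the quantiles of $|\xi|$ of orders
$$\frac12\pm\Big(\frac{2\varepsilon_B}{1-1/\Lambda}+C\eta\Big).$$
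These orders stay in $[0.04,0.96]$, where the logarithm of the quantile function is Lipschitz. Since this holds for a majority of the cubes,
$$\left|\log\frac{\tilde\gamma(r)}{\gamma(r)}\right|\le C(\varepsilon(r)+\eta).$$

By (2), rounding the lag adds at most $C\eta$. For every $r\in I$, the error is therefore at most
$$C\big(y(r/(4\Lambda))-y(2\Lambda r)+\eta\big).$$
The difference telescopes under integration against $dr/r$. Since $0\le y\le2\varepsilon$,
$$\mathcal L_1(\tilde\gamma,\gamma)\le C\varepsilon\log(8\Lambda^2)+C\eta\log n,$$
which is the stated bound. ∎
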